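# A Short Proof of the Generalization Bound for Regularized Portfolio Selection with Market Side Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bazier-Matte and Delage bound how much a regularized investment policy can lose, in certainty equivalent, when it is used out of sample. We give a short, self-contained proof of their theorem with the stated constants, for every sample size and confidence level. It varies one observation and applies the Cauchy–Schwarz inequality to one covariance. No martingale, bounded differences inequality or uniform convergence argument is needed. The proof also closes a factor-two gap in the original derivation and slightly improves the bound. It covers multiple assets and kernels without change.

**KEYWORDS**

Portfolio optimization; Generalization bound; Algorithmic stability; Certainty equivalent

## 1. Introduction

Since Markowitz (1952), portfolios have been chosen by optimizing against a return distribution that has to be estimated. Letting the portfolio react to market signals, as in Brandt et al. (2009), increases the risk of fitting noise. Bazier-Matte and Delage (2018), hereafter BMD, quantified this risk for expected utility maximization with a quadratic penalty. Their main result, Theorem 1, says that the in-sample certainty equivalent overstates the true one by at most an explicit term of order $1/\sqrt n$.

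This paper makes three contributions.

(1) We prove that theorem from first principles. Its whole concentration argument is the one-paragraph Lemma 7.1.

(2) We obtain the constants as stated, which the original argument does not. Lemma 10.4 of BMD announces a stability constant half as large as the one its proof gives, and the larger one is sharp.

(3) We recover BMD's out-of-sample bounds for many features, multiple assets and kernels. We also point out a correction needed in their separate theorem on suboptimality.

We know of two short routes to bounds of this type. BMD follow Bousquet and Elisseeff (2002), as presented by Mohri et al. (2012). That route bounds the norm and stability of the policy, then the mean and sensitivity of the generalization gap, and finally applies McDiarmid's (1989) inequality, which rests on a martingale decomposition and Hoeffding's lemma. The other route bounds the gap uniformly over a ball of policies, using symmetrization, the contraction principle and again McDiarmid's inequality (Kakade et al. 2008). Section 3 compares both with ours. Stability bounds of optimal order are now available (Nguyen-Cung and Nguyen 2026, improving Bousquet et al. 2020), but they have longer proofs and larger numerical constants.

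Several of our ingredients are borrowed. Comparing two strongly concave problems and exchanging a training point with a test point both follow Bousquet and Elisseeff (2002). The differential inequality for the moment generating function is in the manner of Chatterjee (2007). We derive it by adapting the change-of-measure proof of Hoeffding's lemma (Boucheron et al. 2013, Lemma 2.2), with Grüss's covariance bound in place of a variance bound. The closest earlier result is that of Feldman and Vondrák (2018), who use exponential weights over many independent samples (see also Steinke and Ullman 2017). Their bound already depends on the product of range and sensitivity, though with constants too large for our purpose. We have not seen Lemma 7.1 in this form, or the sharp mean estimate in Step 3 of our proof, in earlier work.

Section 2 describes the model, and Section 3 states the theorem and explains the argument. Section 4 concerns suboptimality, Section 5 gives the extensions, and Section 6 concludes. The proofs are in the appendix.

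## 2. Model and Assumptions

An investor sees side information $X\in\mathbb R^p$ and puts a fraction $q^TX$ of her wealth in an asset with excess return $R$. The law $F$ of $(X,R)$ is unknown. Given the empirical law $\hat F$ of $n$ independent draws from $F$, and a parameter $\lambda>0$, she chooses

$$\hat q:=\operatorname*{argmax}_{q\in\mathbb R^p}\ \mathbb E_{\hat F}[u(R\,q^TX)]-\lambda\|q\|^2. \tag{1}$$

Her utility $u:\mathbb R\to\mathbb R$ is concave and strictly increasing, so its left derivative $u'_-$ is positive. A policy is judged by its certainty equivalent

$$\mathrm{CE}(q;F):=u^{-1}\big(\mathbb E_F[u(R\,q^TX)]\big),$$

and $\mathrm{CE}(q;\hat F)$ is defined likewise. The hypotheses are those of BMD.

**Assumption 1.** *Almost surely, $|R|\le\bar r$.*

**Assumption 2.** *Almost surely, $\|X\|\le\xi$ in the Euclidean norm.*

**Assumption 3.** *The function $u$ is $\gamma$-Lipschitz, vanishes at $0$, and has right derivative $1$ there.*

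We write $M:=\bar r^2\xi^2/(2\lambda)$ and set aside the trivial case $M=0$.

## 3. Out-of-sample performance bounds

**Theorem 1** (BMD, Theorem 1). *Under Assumptions 1–3, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{CE}(\hat q;F)\ \ge\ \mathrm{CE}(\hat q;\hat F)-\frac{\Omega_1}{u'_-(\mathrm{CE}(\hat q;\hat F))},$$

*where*

$$\Omega_1:=M\left(\frac{\gamma^2}{n}+(2\gamma^2+\gamma+1)\sqrt{\frac{\ln(1/\delta)}{2n}}\right).$$

The idea of the proof is as follows. The gap between in-sample and out-of-sample utility is already an average of $n$ terms, one for each observation. We work with these terms directly instead of decomposing the gap into martingale differences. Suppose that utilities lie in an interval of length $\Delta$, and that replacing one observation changes the utility at any fixed point by at most $\beta$. The replacement then moves its own term by at most $\Delta+\beta$, and the sum of all terms by at most $\Delta+(2n-1)\beta$. Lemma 7.1 shows that the deviation depends only on the product

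$$(\Delta+\beta)\big(\Delta+(2n-1)\beta\big)=(\Delta+n\beta)^2-(n-1)^2\beta^2. \tag{2}$$

So the coefficient of $\sqrt{\ln(1/\delta)/(2n)}$ is at most $\Delta+n\beta$, where the classical argument has $\Delta+2n\beta$. For problem (1) we have $\Delta=M(\gamma+1)$ and $\beta=2M\gamma^2/n$, which gives exactly the coefficient in $\Omega_1$.

BMD reach that coefficient by using $\beta=M\gamma^2/n$ in the classical bound. The next example shows that this value is not valid, and that a more careful estimate of the bounded differences would not repair the argument.

**Example.** Let $X=1$, $u(t)=t$ and $\lambda=1/2$, and let $R=\pm1$ have mean $\mu\in(-1,1)$. Then $M=\gamma=1$, the policy $\hat q$ is the sample mean, and the gap is $\hat q(\hat q-\mu)$. In a sample of all ones, change one return to $-1$. The utility at $R=1$ moves by $2/n$, twice the announced $\beta$. The gap moves by $(4-2\mu-4/n)/n$. For $\mu<-2/n$ this exceeds the $4/n$ that McDiarmid's inequality would need to produce $\Omega_1$.

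The table shows what each route gives, with $s:=\sqrt{\ln(1/\delta)/(2n)}$.

| Route | Probabilistic tools | Bound on the utility gap, divided by $M$ |
|---|---|---|
| Classical stability | McDiarmid | $2\gamma^2/n+(4\gamma^2+\gamma+1)s$ |
| Uniform convergence | Symmetrization, contraction, McDiarmid | $2\gamma/\sqrt n+(\gamma+1)s$ |
| This paper | Cauchy–Schwarz, Markov | $\gamma^2/n+(2\gamma^2+\gamma+1)s$ |

The first bound is always weaker than Theorem 1. The second implies it when $\gamma^2\ln(1/\delta)\ge2$, but not for all $\delta$.

## 4. Suboptimality performance bounds

The same tools compare $\hat q$ with any other policy.

**Corollary 1.** *Under Assumptions 1–3, with probability at least $1-2\delta$, every $q\in\mathbb R^p$ satisfies*

$$\mathrm{CE}(\hat q;F)\ \ge\ \mathrm{CE}(q;F)-\frac{\lambda\|q\|^2+2\Omega_1}{u'_-(\mathrm{CE}(q;F))}.$$

This differs in two ways from Theorem 2 of BMD, where $q$ is the true optimum $q^\star$. Their numerator $\Omega_2=\lambda\|q^\star\|^2+O(1/\sqrt n)$ has a better dependence on $\gamma$, which we do not reprove. Their denominator is $u'_-(\mathrm{CE}(\hat q;F))$, and with that denominator the statement is false.

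**Example.** Let $X=1$ and $\lambda=0.1$, and let $R=\pm1$ with $\mathbb P(R=-1)=0.005$. Take

$$u(t)=\begin{cases}t,&t\le1,\\ 1+0.1(t-1),&1\le t\le2,\\ 1.1+0.001(1-e^{2-t}),&t\ge2.\end{cases}$$

There is no arbitrage and $u(t)=o(t)$ as $t\to\infty$, so the additional hypotheses of that theorem hold. One-sided derivatives show that $q^\star=2$, and that $\hat q=1$ whenever at most 40% of the sampled returns are negative. On this event, whose probability tends to one,

$$\mathrm{CE}(q^\star;F)=1.845,\qquad \mathrm{CE}(\hat q;F)=0.99,\qquad u'_-(0.99)=1.$$

The loss is $0.855$, while $\Omega_2\to0.4$.

The error lies only in the final conversion to certainty equivalents. Evaluating the slope at $\mathrm{CE}(q^\star;F)$ corrects it.

## 5. Extension to many features, multiple assets and kernels

The proof uses only that a policy earns $\langle q,Z\rangle$, where $Z$ is a random element of a separable Hilbert space with $\|Z\|\le B$. Theorem 1 therefore holds in any such model, with $M=B^2/(2\lambda)$. The other out-of-sample bounds of BMD are special cases.

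- **Many features** (first part of their Corollary 1). If $\|X\|\le\xi\sqrt p$, take $Z=RX$ and $B=\bar r\xi\sqrt p$.
- **Multiple assets** (their Theorem 3). If the return vector satisfies $\|\boldsymbol R\|\le\bar r$ and the feature matrix $\boldsymbol X$ has operator norm at most $\xi$, take $Z=\boldsymbol X^T\boldsymbol R$ and $B=\bar r\xi$.
- **Kernels** (their Theorem 6). If the feature map satisfies $\|\Phi(X)\|\le\xi$, take $Z=R\,\Phi(X)$ and $B=\bar r\xi$.

## 6. Discussion

The guarantee of Theorem 1 follows from strong concavity and the effect of a single observation. Dropping the martingale also improves the constant. If the last term of (2) is kept, the coefficient $2\gamma^2+\gamma+1$ becomes

$$\sqrt{(2\gamma^2+\gamma+1)^2-4\gamma^4(1-1/n)^2}.$$

As $n\to\infty$ this tends to $\sqrt{(\gamma+1)(4\gamma^2+\gamma+1)}$, which has order $\gamma^{3/2}$ instead of $\gamma^2$. The term $M\gamma^2/n$ cannot be lowered as a bound on the mean gap, since the example of Section 3 attains it at $\mu=0$.

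## 7. Appendix

### 7.1. *Proof of Theorem 1*

Let $Z_1,\dots,Z_n$ be independent. With all variables except $Z_i$ held fixed, write $\mathbb E_i$ for the expectation over $Z_i$, and $\operatorname{osc}_i$ for the supremum minus the infimum over $Z_i$.

**Lemma 7.1.** *Let $Y_1,\dots,Y_n$ be bounded measurable functions of $(Z_1,\dots,Z_n)$, with average $G$. Let $b\in\mathbb R$ and $K>0$. Suppose that, for every $i$ and all values of the other variables,*

$$\mathbb E_i[Y_i]\le b\qquad\text{and}\qquad \operatorname{osc}_i(Y_i)\,\operatorname{osc}_i(G)\le K.$$

*Then $G\le b+\sqrt{K\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

**Proof.** Let $h(t):=\mathbb E_i[Y_ie^{tG}]/\mathbb E_i[e^{tG}]$, so that $h(0)\le b$. The derivative $h'(t)$ is the covariance of $Y_i$ and $G$ when the law of $Z_i$ is reweighted in proportion to $e^{tG}$. A standard deviation is at most half the oscillation, so Cauchy–Schwarz gives $h'(t)\le K/4$. Hence, for $t\ge0$,

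$$\mathbb E_i[Y_ie^{tG}]\le(b+Kt/4)\,\mathbb E_i[e^{tG}].$$

Take expectations and average over $i$. For $m(t):=\mathbb E[e^{tG}]$ this gives $m'(t)\le(b+Kt/4)m(t)$, so $m(t)\le e^{bt+Kt^2/8}$. Markov's inequality with $t=4\varepsilon/K$ yields $\mathbb P(G>b+\varepsilon)\le e^{-2\varepsilon^2/K}$ for every $\varepsilon>0$. ∎

**Normalization.** Put $Z:=RX/(\bar r\xi)$, measure $q$ in units of $\bar r\xi/(2\lambda)$, and replace $u$ by $t\mapsto u(Mt)/M$. This preserves the hypotheses on $u$. It divides utilities and certainty equivalents by $M$ and leaves the corresponding slopes unchanged. We may thus assume that $M=1$, that $\|Z\|\le1$, and that $\hat q$ maximizes

$$J(q):=\sum_{j=1}^n u(q\cdot Z_j)-\frac n2\|q\|^2 .$$

The hypotheses give $u(t)\le t$ and $u(t)-u(t')\le\gamma(t-t')_+$, where $t_+:=\max(t,0)$. Set

$$U(q):=\mathbb E[u(q\cdot Z)],\qquad Y_j:=u(\hat q\cdot Z_j)-U(\hat q).$$

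The average $G$ of the $Y_j$ is the in-sample utility minus the out-of-sample utility.

**Step 1: the policy.** For any sample in the unit ball, strong concavity gives

$$J(\hat q)-J(q)\ge\frac n2\|\hat q-q\|^2\quad\text{for all }q. \tag{3}$$

Taking $q=0$, we get $n\|\hat q\|^2\le\sum_ju(\hat q\cdot Z_j)\le n\|\hat q\|$. So $\|\hat q\|\le1$, and $u(\hat q\cdot z)\in[-\gamma,1]$ whenever $\|z\|\le1$. (By (3), $\hat q$ is also continuous in the sample, hence measurable.)

Now fix all observations except the $i$-th, and let $q_z$ be the maximizer when that observation equals $z$. Write (3) for the sample containing $z$ at $q=q_0$, and for the sample containing $0$ at $q=q_z$. When we add the two, the common terms cancel and leave

$$n\|q_z-q_0\|^2\le u(q_z\cdot z)-u(q_0\cdot z)\le\gamma\big((q_z-q_0)\cdot z\big)_+ .$$

For $d_z:=n(q_z-q_0)/\gamma$ this reads $\|d_z\|^2\le(d_z\cdot z)_+$. Thus either $d_z=0$ or $d_z\cdot z>0$, and in both cases

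$$\|d_z\|^2\le d_z\cdot z\le\|d_z\|\le1. \tag{4}$$

**Step 2: the oscillations.** Let $\Delta:=\gamma+1$ and $\beta:=2\gamma^2/n$. By (4), changing $Z_i$ moves $\hat q$ by at most $2\gamma/n$. It therefore moves $U(\hat q)$, and each $u(\hat q\cdot Z_j)$ with $j\ne i$, by at most $\beta$. The remaining utility $u(\hat q\cdot Z_i)$ stays in $[-\gamma,1]$. So $\operatorname{osc}_i(Y_i)\le\Delta+\beta$, and $\operatorname{osc}_i(Y_j)\le2\beta$ for $j\ne i$. By (2),

$$\operatorname{osc}_i(Y_i)\operatorname{osc}_i(G)\le\frac{(\Delta+\beta)(\Delta+(2n-1)\beta)}n\le\frac{(2\gamma^2+\gamma+1)^2}n=:K .$$

**Step 3: the mean.** Let $Z'$ be an independent copy of $Z$, and set $x:=d_Z\cdot Z$ and $y:=d_{Z'}\cdot Z$. By (4), $x\in[0,1]$ and $y\in[-1,1]$. Since $\mathbb E_i[U(\hat q)]=\mathbb E[u(q_{Z'}\cdot Z)]$, we have

$$\mathbb E_i[Y_i]=\mathbb E\big[u(q_Z\cdot Z)-u(q_{Z'}\cdot Z)\big]\le\frac{\gamma^2}n\,\mathbb E[(x-y)_+],$$

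where $\mathbb E$ is over $Z$ and $Z'$ only. The last expectation is obviously at most $2$. To obtain the stated constant, we show that it is at most $1$.

Let $a:=(1+x)/2$. Then $(x-y)_+\le a(1-y)$, because the left side is convex in $y$ and the two sides agree at $y=\pm1$. Using independence, then $-4\,v\cdot w\le\|v-w\|^2$, and then Cauchy–Schwarz,

$$\mathbb E[(x-y)_+]\le\mathbb E[a]-\mathbb E[aZ]\cdot\mathbb E[d_Z]\le\mathbb E\Big[a+\tfrac14\|aZ-d_Z\|^2\Big].$$

By (4),

$$\|aZ-d_Z\|^2\le a^2-2ax+x=a^2-x^2\le1-x^2\le2(1-x).$$

The last integrand is therefore at most $a+(1-x)/2=1$. Hence $\mathbb E_i[Y_i]\le\gamma^2/n=:b$.

**Conclusion.** Lemma 7.1 now gives $G\le\Omega_1$ with probability at least $1-\delta$. On that event, with $c:=\mathrm{CE}(\hat q;F)$ and $\hat c:=\mathrm{CE}(\hat q;\hat F)$, concavity yields

$$u'_-(\hat c)\,(\hat c-c)\le u(\hat c)-u(c)=G\le\Omega_1 .$$

Dividing by $u'_-(\hat c)>0$ proves the theorem. ∎

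### 7.2. *Proof of Corollary 1*

Keep the normalization above. Let $\hat U(q):=\frac1n\sum_ju(q\cdot Z_j)$, and let $q_\lambda$ maximize $U(q)-\frac12\|q\|^2$. As in Step 1, $\|q_\lambda\|\le1$.

Apply Lemma 7.1 to the variables $U(q_\lambda)-u(q_\lambda\cdot Z_j)$, with $b=0$ and $K=(\gamma+1)^2/n$. It gives $U(q_\lambda)-\hat U(q_\lambda)\le\Omega_1$ with probability at least $1-\delta$. With probability at least $1-2\delta$, both this inequality and $G\le\Omega_1$ hold. Then, for every $q$,

$$U(\hat q)\ge\hat U(\hat q)-\Omega_1\ge\hat U(q_\lambda)-\tfrac12\|q_\lambda\|^2-\Omega_1\ge U(q)-\tfrac12\|q\|^2-2\Omega_1 .$$

The tangent inequality for $u$ at $\mathrm{CE}(q;F)$ converts this into the stated bound. ∎
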